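# THE TRANSIENT COST OF MATRIX STABILITY

Claude

*Autonomous unpublished manuscript*

**Key words:** eigenvalue optimization, transient growth, distance to instability, Jordan form, random matrix

**AMS Subject Classification:** Primary: 15A42, 93D09. Secondary: 15A60, 60B20, 90C26.

**Abstract**

We ask how small the overshoot $\sup_{t\ge0}\|e^{tX}\|$ can be among the stable members of an affine family of $n\times n$ matrices with $m$ complex parameters. For families with independent complex Gaussian coefficients, when both $m/n$ and $k=n^2/m$ tend to infinity, we prove that the answer is $k^{(1/4+o(1))k}$ in probability. The same formula governs the Kreiss constant, the eigenvector condition number, and the reciprocal of the relative distance to instability. Among the stable members whose Jordan form is a single block, the least overshoot is $k^{(1/2+o(1))k}$. Thus, on a logarithmic scale, insisting on a single block squares the cost of stability.

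## 1 Introduction

A square matrix $X$ is *stable* when its spectral abscissa $\alpha(X)$, the maximum of $\operatorname{Re}\lambda$ over its eigenvalues $\lambda$, is negative. Solutions of $u'=Xu$ then decay, but they may first grow by the factor

$$\operatorname{peak}X=\sup_{t\ge0}\|e^{tX}\|,$$

which we call the *overshoot*. Our subject is the least overshoot attainable with a given number of free parameters.

Burke, Lewis and Overton [3] showed that minimizing $\alpha$ over an affine family can produce a single large Jordan block, and that such a local minimizer can survive all small changes to the family. They noted that transients may matter in practice, and left them aside. The two phenomena are closely linked. For small $\gamma>0$, take

$$X=\begin{pmatrix}-\gamma&1\\-\omega^2&-\gamma\end{pmatrix},\qquad (e^{tX})_{12}=e^{-\gamma t}\,\frac{\sin\omega t}{\omega}.$$

The abscissa is $-\gamma$ for every real $\omega$. At $\omega=0$ we have a Jordan block, with overshoot of order $\gamma^{-1}$. At $\omega^2=\gamma$, after a perturbation no larger than the damping, the overshoot has order $\gamma^{-1/2}$.

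We show that this square root reappears in typical large problems. Let $D,A_1,\dots,A_m$ be $n\times n$ matrices with independent, identically distributed, centred complex Gaussian entries, and put

$$\mathcal F=\Big\{D+\sum_i x_iA_i: x\in\mathbf C^m\Big\},\qquad k=\frac{n^2}{m}.$$

Suppose $m/n\to\infty$ and $k\to\infty$. Our main result (Theorem 6.1) is

$$\inf\{\operatorname{peak}X: X\in\mathcal F\text{ stable}\}=k^{(1/4+o(1))k},$$

where $o(1)$ tends to zero in probability. If $X$ must be similar to a single Jordan block, the constant $1/4$ becomes $1/2$. Restricting the oscillation of solutions gives every constant in between (Theorem 6.2). There is also a discrete-time version, for decay factors tending to zero (Theorem 6.3).

Generically, $n$ complex parameters already suffice for stability [7, 8]. By contrast, bounded overshoot is typically impossible with $o(n^2)$ parameters. For fixed $s>0$, overshoot at most $n^s$ becomes possible at the threshold

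$$m\sim\frac{n^2\log\log n}{4s\log n}.$$

Earlier work describes the multiplicities at abscissa minimizers [2, 4] and develops the optimization of pseudospectra as a robust alternative [5]. Comparisons between measures of transient growth for a single matrix may be found in [16, 18]. For state feedback, related obstructions include peaking [15], the ill-conditioning of pole placement [12], and control energy exponential in the ratio of states to inputs [13]. We know of no earlier result giving even the order of the logarithm of the optimal overshoot for a typical affine family.

We first observe that every stable member of $\mathcal F$ has small eigenvalues on average. A construction of Rota [14] turns a bound on its overshoot into a similarity that makes the matrix itself small. A volume estimate, applied at a carefully chosen scale, shows that this similarity must be ill-conditioned.

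For the matching construction we prove that a random affine subspace meets a complex manifold at a point of controlled spectral norm. The idea of running a martingale inside a complex analytic set comes from Klartag's work on tubular neighbourhoods [11], which builds on Eldan's stochastic localization. We apply the intersection theorem to a similarity class with about $k$ distinct eigenvalues on a vertical line.

## 2 Random families

We write $\mathbf M^n$ for the $n\times n$ complex matrices. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the spectral norm of a matrix, and

$$|X|=(n^{-1}\operatorname{tr}X^*X)^{1/2}.$$

Eigenvalues and singular values are $\lambda_i(X)$ and $\sigma_i(X)$, and $\operatorname{cond}S=\|S\|\|S^{-1}\|$.

A *standard Gaussian* vector has independent circular complex Gaussian coordinates with second moment 1. A *Ginibre matrix* $G$ has such entries with second moment $1/n$. Equivalently, $nG$ is standard Gaussian in the Hilbert space $(\mathbf M^n,|\cdot|)$. We normalize $D,A_1,\dots,A_m$ to be Ginibre matrices, and define

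$$\mathcal S=\Big\{x_0D+\sum_i x_iA_i:\ |x_0|^2+\|x\|^2=1\Big\}.$$

Each member of $\mathcal F$ has the form $sX$ with $X\in\mathcal S$ and $s\ge1$.

*With high probability* means with probability tending to 1 as $n\to\infty$. The letters $C$ and $c$ denote positive constants, which may change from line to line. We use standard facts about nets, concentration, and norms of random matrices from [17].

**Lemma 2.1 (Uniform estimates)** *Suppose $n\le p=o(n^2)$. Let $G_1,\dots,G_p$ be independent Ginibre matrices, and write $\mathbf Gx=\sum x_iG_i$. With high probability, for every unit vector $x\in\mathbf C^p$ the matrix $X=\mathbf Gx$ satisfies*

(a) $\tfrac12\le|X|\le2$;

(b) $|\operatorname{tr}X|+|\operatorname{tr}X^2|\le C\sqrt p$;

(c) $\sum_i(\sigma_i(X)-6)_+^2\le Cp/n$, *and hence* $\|X\|\le C\sqrt{p/n}$.

**Proof** Part (a) is the usual singular value estimate for an $n^2\times p$ Gaussian matrix. The vector $(\operatorname{tr}G_i)$ is standard Gaussian, which gives the bound on $\operatorname{tr}X$.

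Take a $\frac14$-net of the unit sphere with at most $9^{2p}$ points. At each of them $\mathbf Gx$ is a Ginibre matrix $G$. Bernstein's inequality, applied to $\sum G_{ii}^2+2\sum_{i<j}G_{ij}G_{ji}$, gives

$$\mathbf P(|\operatorname{tr}G^2|>t)\le4e^{-c\min\{t^2,nt\}}.$$

So with high probability $|\operatorname{tr}(\mathbf Gx)^2|\le C\sqrt p$ on the net. The maximum modulus of a quadratic form on the sphere is at most twice that on the net, so (b) follows.

The function $f(X)=(\sum(\sigma_i(X)-3)_+^2)^{1/2}$ is the Frobenius distance to the convex set $\{\|X\|\le3\}$. For large $n$ this set contains $G$ with probability at least $1/2$, so Gaussian isoperimetry gives $\mathbf P(f(G)>t)\le e^{-nt^2}$. Thus with high probability $f(\mathbf Gx)\le C\sqrt{p/n}$ on the net. By convexity the same holds on its convex hull, which contains the ball of radius $1/2$. This proves (c). ∎

**Lemma 2.2 (Stable spectra)** *Suppose $n\le m=o(n^2)$. With high probability, every stable $X\in\mathcal S$ satisfies*

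$$\frac1n\sum_i|\operatorname{Re}\lambda_i(X)|\le Ck^{-1/2},\qquad \frac1n\sum_i|\lambda_i(X)|\le Ck^{-1/4}.$$

**Proof** Apply Lemma 2.1 with $p=m+1$, noting $\sqrt m=nk^{-1/2}$. The real parts all have the same sign, so the trace bound gives the first inequality. Next,

$$\sum|\lambda_i|^2=2\sum(\operatorname{Re}\lambda_i)^2-\operatorname{Re}\operatorname{tr}X^2,
\qquad
(\operatorname{Re}\lambda)^2\le12|\operatorname{Re}\lambda|+4(|\lambda|-6)_+^2.$$

Weyl's majorant theorem [9, §3.3] gives $\sum(|\lambda_i|-6)_+^2\le\sum(\sigma_i-6)_+^2\le Cn/k$. Hence $\sum|\lambda_i|^2\le Cnk^{-1/2}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

## 3 The cost of a small spectrum

We now show that no member of $\mathcal S$ can be made small by a well-conditioned similarity. It is convenient to measure size using the sets

$$\mathcal K(B)=\{Y\in\mathbf M^n:\det(I+Y^*Y)\le B^n\}.$$

If $Y\in\mathcal K(B)$ and $\|P\|,\|Q\|,\|E\|\le C$, then $\sigma_i(PYQ+E)\le C^2\sigma_i(Y)+C$. Hence $PYQ+E\in\mathcal K(C'B)$, where $C'$ depends only on $C$. We use this fact freely. In this section constants may depend on $B$.

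**Lemma 3.1** *The set $\mathcal K(B)$ is covered by $e^{Cn^2}$ spectral norm balls of radius 1.*

**Proof** Under Lebesgue measure, the squared singular values $t_i$ have density proportional to $\prod_{i<j}(t_i-t_j)^2$. The substitution $u_i=t_i/(1+t_i)$ therefore gives the classical identity

$$\int_{\mathbf M^n}\det(I+Y^*Y)^{-2n}\,dY=\operatorname{vol}\{\|Y\|\le1\}.$$

Thus $\mathcal K(B)$ has at most $B^{2n^2}$ times the volume of the unit ball. The open balls of radius $1/2$ around a maximal 1-separated subset of $\mathcal K(B)$ are disjoint and lie in $\mathcal K(CB)$. Comparing volumes proves the result. ∎

The next lemma counts changes of orthonormal basis that nearly respect a diagonal scaling.

**Lemma 3.2** *Given $y\in\mathbf R^n$ and $0<\eta\le1$, put*

$$\Delta=\operatorname{diag}(e^{y_i}),\qquad b_{ij}=\max\{e^{-|y_i-y_j|},\eta\}.$$

*Let $\mathcal U$ consist of the unitary matrices $V$ for which some unitary $V_1$ satisfies $\|V-V_1\|\le\eta$ and $\|\Delta V_1^{\pm1}\Delta^{-1}\|\le2$. Then $\mathcal U$ has Haar probability at least $e^{-Cn^2}\prod_{i,j}b_{ij}$.*

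**Proof** Choose $\xi$ uniformly among the skew-Hermitian matrices with $|\xi_{ij}|\le cb_{ij}/\sqrt n$ for all $i,j$. In the Frobenius metric this set has volume at least $(c/\sqrt n)^{n^2}\prod_{i,j}b_{ij}$. Write $\xi=\xi_1+\xi_2$, where $\xi_1$ retains the entries with $e^{-|y_i-y_j|}\ge\eta$.

Each of $\xi$, $\Delta\xi_1\Delta^{-1}$ and $\xi_2/\eta$ is a sum of two triangular matrices, each having independent centred entries of modulus at most $c/\sqrt n$. Their expected norms are therefore $O(c)$. For a small absolute constant $c$, all three norms are at most $1/2$ with probability at least $1/2$. In that event $e^\xi\in\mathcal U$, as we see by taking $V_1=e^{\xi_1}$ and using $\|e^\xi-e^{\xi_1}\|\le\|\xi_2\|$.

On $\{\|\xi\|\le1/2\}$ the exponential map is injective, and all singular values of its derivative are at least $1/2$. The whole unitary group is the image of the Frobenius ball of radius $\pi\sqrt n$ under this 1-Lipschitz map, so it has volume at most $(C/\sqrt n)^{n^2}$. Dividing the volumes gives the result. ∎

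**Theorem 3.3 (Similarity bound)** *Suppose $n\le m=o(n^2)$ and $0<\theta=\theta(n)\to0$. Fix $B\ge1$ and $0<\epsilon<1/4$. With high probability, all $X\in\mathcal S$ and all positive definite $S$ satisfy*

$$\theta^{-1}SXS^{-1}\in\mathcal K(B)\quad\Longrightarrow\quad\operatorname{cond}S\ge\theta^{-(1-4\epsilon)k}.$$

**Proof** Put $\ell=\log(1/\theta)$ and $L=(1-4\epsilon)k\ell$. We work on the event in Lemma 2.1(a).

Suppose $X$ and $S$ violate the implication. Scale $S$ to have least eigenvalue 1, and round its eigenvalues down to integer powers of $e$. We obtain a unitary $U$ and a matrix $\Delta=\operatorname{diag}(e^{y_i})$, with integers $0\le y_i\le L$, such that

$$|X|\le2,\qquad\theta^{-1}\Delta U^*XU\Delta^{-1}\in\mathcal K(CB).$$

For fixed $y$, let $\mathcal X_y$ be the set of all matrices satisfying these conditions for some unitary $U$. We estimate the Gaussian measure of a neighbourhood of $\mathcal X_y$, and then choose the width of that neighbourhood.

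Fix $w\ge0$, put $\eta=e^{-w}$, and define

$$\mathcal T=\{\theta\Delta^{-1}Y\Delta+E:\ Y\in\mathcal K(C'B),\ |E|\le5\eta\}.$$

Suppose $|X'-X|\le\eta$, where $X\in\mathcal X_y$ has associated unitary $U$. For each $V\in\mathcal U$ we have

$$|V^*U^*X'UV-V_1^*U^*XUV_1|\le5\eta,$$

so $(UV)^*X'(UV)\in\mathcal T$ for a suitable constant $C'$. The law of a Ginibre matrix $G$ is invariant under unitary similarity. Averaging over the unitary group therefore gives

$$\mathbf P(\operatorname{dist}(G,\mathcal X_y)\le\eta)\cdot\operatorname{Haar}(\mathcal U)\le\mathbf P(G\in\mathcal T),\tag{3.4}$$

where distance is measured by $|\cdot|$.

Put $a_{ij}=\max\{\theta e^{y_j-y_i},\eta\}$. By Lemma 3.1, $\mathcal T$ is covered by $e^{Cn^2}$ translates of the ellipsoid $\{Z:\sum|Z_{ij}|^2/a_{ij}^2\le36n\}$. Each entry of $G$ has density at most $n/\pi$, so the translate centred at $Q$ has probability at most

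$$e^{36n^2}\prod_{i,j}\mathbf E\,e^{-n|G_{ij}-Q_{ij}|^2/a_{ij}^2}\le e^{36n^2}\prod_{i,j}\min\{1,a_{ij}\}^2.$$

With $\psi_w(u)=\min\{u_+,w\}$ we have

$$\min\{1,a_{ij}\}=e^{-\psi_w(y_i-y_j+\ell)},\qquad\prod_{i,j}b_{ij}=e^{-2\sum_{i,j}\psi_w(y_i-y_j)}.$$

Thus (3.4) and Lemma 3.2 yield

$$\mathbf P(\operatorname{dist}(G,\mathcal X_y)\le\eta)\le e^{Cn^2-2\Phi(w)},$$

where

$$\Phi(w)=\sum_{i,j}\big(\psi_w(y_i-y_j+\ell)-\psi_w(y_i-y_j)\big).$$

The unit sphere of $\mathbf C^{m+1}$ has an $\eta/2$-net with at most $(5/\eta)^{2(m+1)}$ points. Hence the probability that Lemma 2.1(a) holds and $\mathcal S$ meets $\mathcal X_y$ is at most

$$\exp\big(Cn^2-2[\Phi(w)-(m+1)w]\big).\tag{3.5}$$

We find a good $w$ by averaging. Each term of $\Phi(w)$ is nonnegative, and equals $\ell$ when $0\le y_i-y_j\le w-\ell$. Put $h=\epsilon k\ell$. By Cauchy–Schwarz,

$$\begin{aligned}
\int_0^{h+\ell}\Phi(w)\,dw&\ge\frac\ell2\sum_{i,j}(h-|y_i-y_j|)_+
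=\frac\ell2\int_0^{L+h}\Big(\sum_i\mathbf 1_{[y_i,y_i+h]}(t)\Big)^2dt\\
&\ge\frac{\ell n^2h^2}{2(L+h)}=\frac{mh^2}{2(1-3\epsilon)}.
\end{aligned}$$

Since $\ell/h\to0$, the integral of $(m+1)w$ over the same interval is at most $(1+\epsilon)mh^2/2$ for large $n$. The two integrals differ by at least $\epsilon mh^2$, and the interval has length at most $2h$. So some $w$, depending on $y$ but not on the random matrices, satisfies

$$\Phi(w)-(m+1)w\ge\tfrac12\epsilon mh=\tfrac12\epsilon^2n^2\ell.$$

For this $w$ the bound (3.5) is at most $\exp(Cn^2-\epsilon^2n^2\ell)$. There are at most $(n\ell+1)^n$ choices of $y$. Since $\ell\to\infty$, the sum of the bounds tends to zero. ∎

To connect this result with transients we use Rota's construction [14].

**Lemma 3.6** *If $\|Z^t\|\le2^tK$ for $t=0,1,2,\dots$, then some positive definite $S$ satisfies $\operatorname{cond}S\le2K$ and $\|SZS^{-1}\|\le4$.*

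**Proof** Define $S^2=\sum_{t\ge0}16^{-t}(Z^t)^*Z^t$. Then $I\preceq S^2\preceq\frac43K^2I$ and $Z^*S^2Z\preceq16S^2$. ∎

The *Kreiss constant* of a stable matrix is

$$K(X)=\sup_{\operatorname{Re}z>0}(\operatorname{Re}z)\,\|(zI-X)^{-1}\|\ \ge1.$$

**Corollary 3.7 (Small spectra)** *Under the assumptions of Theorem 3.3, with high probability every stable $X\in\mathcal S$ with $n^{-1}\sum|\lambda_i(X)|\le\theta$ satisfies*

$$K(X)\ge\tfrac12\theta^{-(1-4\epsilon)k}.$$

**Proof** Put $Z=\theta(\theta I-X)^{-1}$. Cauchy's estimates for the resolvent on the circle $|z-\theta|=\theta/2$ give $\|Z^t\|\le2^tK(X)$. Take $S$ from Lemma 3.6, and put $Y=\theta^{-1}SXS^{-1}$.

Since $(I-Y)^{-1}=SZS^{-1}$, the singular values $s_i$ of $I-Y$ are at least $1/4$. Hence $1+\sigma_i(Y)^2\le1+(1+s_i)^2\le41s_i^2$. By the arithmetic-geometric mean inequality,

$$\prod s_i=\prod|1-\lambda_i(X)/\theta|\le2^n.$$

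Thus $Y\in\mathcal K(164)$, and Theorem 3.3 (Similarity bound) applies. ∎

## 4 Meeting a complex manifold

Counting dimensions suggests when an affine subspace should meet a manifold, but does not locate the intersection. The next result supplies a bound in the spectral norm, whatever the degree or curvature of the manifold.

**Theorem 4.1 (Bounded intersection)** *For each $0<\epsilon<1$ there is a constant $\Lambda$ with the following property. Suppose $n\le p=o(n^2)$, and let $G_1,\dots,G_p$ be independent Ginibre matrices. Let $\mathcal V\subset\mathbf M^n$ be a closed complex submanifold of codimension at most $(1-\epsilon)p$, and let $P\in\mathcal V$. For large $n$, uniformly in $\mathcal V$ and $P$, with probability at least $1-\epsilon$ there is a matrix*

$$E\in G_1+\operatorname{span}\{G_2,\dots,G_p\}$$

*satisfying $P+E\in\mathcal V$ and $\|E\|\le\Lambda$.*

**Proof** The map $z\mapsto P+\mathbf Gz$ is almost surely transversal to $\mathcal V$. Away from $z=0$ this is the parametric transversality theorem. At $z=0$ it holds because $p$ exceeds the codimension. Thus

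$$\mathcal Y=\{z\in\mathbf C^p:P+\mathbf Gz\in\mathcal V\}$$

is a closed complex submanifold through 0, of dimension $q\ge\epsilon p$. Fix such a $\mathbf G$ that also satisfies Lemma 2.1. The set $\Omega=\{z\in\mathcal Y:\|\mathbf Gz\|\le\Lambda\}$ is then compact.

Let $g$ be standard Gaussian in $\mathbf C^p$. It suffices to prove that

$$\varphi(z)=g^*z-\|g\|$$

has a zero in $\Omega$ with probability at least $1-\epsilon/2$. Indeed, choose a unitary $U$, depending only on $g$, with first column $g/\|g\|$. If $\varphi(z)=0$ then $U^*z$ has first coordinate 1, and $\mathbf Gz=(\mathbf GU)(U^*z)$. For independent $\mathbf G$ and $g$, the map $\mathbf GU$ has the same law as $\mathbf G$.

*Brownian motion on $\mathcal Y$.* Let $W_t$ be Brownian motion in $\mathbf C^p$, normalized so that $W_1$ is standard Gaussian. Let $\Pi(z)$ be the orthogonal projection onto the tangent space of $\mathcal Y$ at $z$. Complex submanifolds have zero mean curvature, so the usual extrinsic construction of Brownian motion on $\mathcal Y$ [10, Ch. 3] gives the Itô equation

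$$dz_t=\Pi(z_t)\,dW_t,\qquad z_0=0.$$

By Itô's formula, $\|z_t\|^2-qt$ is a local martingale. Hence there is no explosion, and $\mathbf E\|z_t\|^2=qt$. Pluriharmonic functions of $z_t$ are also local martingales.

Fix a large constant $R$ with $R^2\ge2/\epsilon$, and put $T=R^2/q$. For $\delta>0$ consider $s_t=\|z_t\|^2+(q-1)(T-t)+\delta$. On $[0,T]$ the drift of $\log s_t$ is

$$\frac1{s_t}-\frac{\|\Pi(z_t)z_t\|^2}{s_t^2}\ge0.$$

Letting $\delta\downarrow0$ shows that $v=\|z_T\|^2/R^2$ satisfies $\mathbf E\log v\ge\log(1-1/q)$. Also $\mathbf E\log^+v\le\mathbf Ev=1$. Consequently

$$\mathbf E\log^+(R/\|z_T\|)\le1.$$

Let $\tau_0$ be the first time that $\|\mathbf Gz_t\|=\Lambda$. For unit vectors $u,u'\in\mathbf C^n$, Lemma 2.1(c) shows that the martingale $\operatorname{Re}u^*(\mathbf Gz_t)u'$ has quadratic variation at most $CpT/n\le CR^2/(\epsilon n)$ on $[0,T]$. The exponential martingale inequality, with $\frac14$-nets for $u$ and $u'$, gives

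$$\mathbf P(\tau_0\le T)\le9^{4n}e^{-c\epsilon n\Lambda^2/R^2}\le e^{-n},$$

provided we take $\Lambda=CR/\sqrt\epsilon$ with $C$ large. On this exceptional event, Lemma 2.1(c) gives $\|z_{\tau_0}\|\ge R/n$. Thus $\tau=\min\{\tau_0,T\}$ satisfies

$$\mathbf E\log^+(R/\|z_\tau\|)\le2.\tag{4.2}$$

*An approximate zero.* We are free to couple $g$ with the Brownian motion. Put $t_1=2p/q^2\le T$ and

$$g=\frac{W_{t_1}}{\sqrt{2t_1}}+\frac{g'}{\sqrt2},$$

where $g'$ is an independent standard Gaussian vector. The process $W_t^*z_t-qt$ is a martingale with second moment at most $2pt^2$. Since $qt_1/\sqrt{2t_1}=\sqrt p$, we have

$$\varphi(z_{t_1})=\frac{W_{t_1}^*z_{t_1}-qt_1}{\sqrt{2t_1}}+\frac{g'^*z_{t_1}}{\sqrt2}+(\sqrt p-\|g\|).$$

The three terms have second moments at most $2/\epsilon^2$, $1/\epsilon$ and 1. Hence

$$\mathbf E|\varphi(z_{t_1})|\le4/\epsilon.\tag{4.3}$$

*An exact zero.* Given the whole path $W$, the variable $\operatorname{Im}\varphi(z_\tau)$ is Gaussian with variance $\|z_\tau\|^2/4$. Whatever its mean, it follows that $\mathbf E\log^+(\|z_\tau\|/|\varphi(z_\tau)|)\le C$. With (4.2) this gives

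$$\mathbf E\log^+(R/|\varphi(z_\tau)|)\le C_0,$$

where $C_0$ is absolute.

Let $\mathcal G$ be the σ-field generated by $g'$ and the path up to time $t_1$. It determines $\varphi$, and is independent of the later increments of $W$. Let $\mathcal E\in\mathcal G$ be the event that $\tau_0>t_1$ and $\varphi$ has no zero in $\Omega$. On $\mathcal E$ the function $\log|\varphi|$ is pluriharmonic near $\Omega$ and bounded on $\Omega$, so optional stopping gives

$$\log\frac R{|\varphi(z_{t_1})|}=\mathbf E\Big[\log\frac R{|\varphi(z_\tau)|}\ \Big|\ \mathcal G\Big].$$

Therefore $\mathbf E[\mathbf 1_{\mathcal E}\log^+(R/|\varphi(z_{t_1})|)]\le C_0$. Splitting according to whether $|\varphi(z_{t_1})|\le\sqrt R$, and using (4.3), we find

$$\mathbf P(\varphi\text{ has no zero in }\Omega)\le e^{-n}+\frac{2C_0}{\log R}+\frac4{\epsilon\sqrt R}.$$

This is less than $\epsilon/2$ for large $n$ and a suitable $R$ depending only on $\epsilon$. ∎

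## 5 Placing multiple eigenvalues

To use Theorem 4.1 we need a member of $\mathcal F$ that is the sum of a matrix with the desired spectrum and independent Gaussian noise. We spend a small fraction of the parameters on producing one.

**Lemma 5.1 (Shifting the mean)** *Let $A_1,\dots,A_p$ be independent Ginibre matrices, with $p\ge2$, and fix $E\in\mathbf M^n$. Using additional independent randomness, we can construct a Ginibre matrix $G$ with the following property. If $n|E|\le\sqrt p/2$, then $E+G\in\operatorname{span}\{A_i\}$ with probability at least $1-C/p$.*

**Proof** Write $E=|E|\hat E$ with $|\hat E|=1$, and $nA_i=a_i\hat E+A_i'$ with $A_i'\perp\hat E$. Let $\zeta$ be an independent standard Gaussian scalar. Choose a unit vector $x$, depending only on $a$ and $\zeta$, that satisfies $\sum x_ia_i=n|E|+\zeta$ whenever this is possible. Put

$$G=n^{-1}\Big(\zeta\hat E+\sum x_iA_i'\Big).$$

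Given $a$ and $\zeta$, the sum $\sum x_iA_i'$ is standard Gaussian in $\hat E^\perp$. So $G$ is a Ginibre matrix. If $n|E|\le\sqrt p/2$, the equation for $x$ is solvable whenever $|\zeta|\le\sqrt p/4$ and $\|a\|\ge3\sqrt p/4$. This has probability at least $1-C/p$, and then $\sum x_iA_i=E+G$. ∎

A *GUE matrix* is one distributed as $(G+G^*)/\sqrt2$ for a Ginibre matrix $G$. We need the following fact [6, Corollary 4]: the expected squared 2-Wasserstein distance between its empirical eigenvalue distribution and the semicircle law on $[-2,2]$ is at most $C(\log n)/n^2$.

**Theorem 5.2 (Multiple eigenvalues)** *Suppose $m/n\to\infty$ and $k\to\infty$. Fix $0<\epsilon<1/10$, and put $d=\lceil(1+5\epsilon)k\rceil$ and $\delta=\sqrt\epsilon/30$. There is a constant $\Lambda\ge3$ depending only on $\epsilon$, and for large $n$ there are numbers $\mu_1<\dots<\mu_d$ in $[-2,2]$ with gaps at least $1/d$, such that the following holds. For each choice of*

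$$0\le\gamma\le\delta k^{-1/2},\qquad0\le\omega\le\delta k^{-1/4},$$

*with probability at least $1-2\epsilon$ some $X\in\mathcal F$ satisfies*

$$\|X\|\le\Lambda,\qquad\prod_{j=1}^d\big(X+(\gamma-\mathrm i\omega\mu_j)I\big)=0.$$

**Proof** For large $n$ we have $d\le n$. Put $n_j=\lfloor jn/d\rfloor$, and let $\mu_j$ be the $(n_j/n)$-quantile of the semicircle law, with $\mu_0=-2$. The differences $n_j-n_{j-1}$ lie between $n/(2d)$ and $2n/d$. The semicircle density is at most $1/\pi$, so the gaps are at least $1/d$.

Given a GUE matrix $H$, order its eigenvalues increasingly. Form $H'$ by keeping the eigenvectors and replacing the eigenvalues numbered $n_{j-1}+1,\dots,n_j$ by $\mu_j$. The squared $L^2$ distance between the quantile function of $H'$ and that of the semicircle law is at most $(2/d)\sum(\mu_j-\mu_{j-1})^2\le32/d$. By the fact quoted above, with high probability

$$|H-H'|\le7k^{-1/2}.$$

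Assume first that $\omega>0$, and put $\nu=\omega^2/2$. We may generate $D$ from three independent GUE matrices as

$$D=\frac1{\sqrt2}\Big(H_1+\mathrm i\,\frac{(1-\nu)H_2+2\sqrt\nu\,H}{1+\nu}\Big).$$

Then $G'=(H_1+\mathrm iH_2)/\sqrt2$ is a Ginibre matrix independent of $H$, and

$$D-\nu D^*=(1-\nu)G'+\mathrm i\omega H.\tag{5.3}$$

As in our opening example, a perturbation of size $\omega^2$ has produced frequencies of size $\omega$.

Define

$$P=-\gamma I+\mathrm i\omega H',\qquad E=-\nu D^*-\gamma I+\mathrm i\omega(H'-H).$$

With high probability $|E|\le9\delta k^{-1/2}$, and hence $n|E|\le\sqrt{m'}/2$, where $m'=\lfloor\epsilon m\rfloor$. Apply Lemma 5.1 to $A_1,\dots,A_{m'}$, conditionally on all the other matrices. We obtain a Ginibre matrix $G''$, independent of those other matrices, such that $D+E+G''\in\mathcal F$ with high probability. By (5.3),

$$D+E+G''=P+sG_1,\qquad s=\sqrt{1+(1-\nu)^2},$$

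where $G_1$ is a Ginibre matrix independent of $H,A_{m'+1},\dots,A_m$.

Since $P$ is diagonalizable, its similarity class $\mathcal V$ is a closed complex submanifold. Its codimension is the dimension of the commutant of $P$ [1], namely

$$\sum_j(n_j-n_{j-1})^2\le\frac{n^2}d+n\le\frac m{1+5\epsilon}+n\le(1-\epsilon)(m-m')$$

for large $n$. Condition on $H$, and apply Theorem 4.1 (Bounded intersection) to $P/s\in\mathcal V/s$ and the matrices $G_1,A_{m'+1},\dots,A_m$. With total probability at least $1-2\epsilon$ we obtain $X\in\mathcal F\cap\mathcal V$ with $\|X-P\|$ bounded in terms of $\epsilon$. Since $\|P\|\le3$, this proves the claim when $\omega>0$.

All these estimates are uniform in $\gamma$ and $\omega$. For $\omega=0$, fix a large $n$ and take a sequence $\omega_r\downarrow0$. With probability at least $1-2\epsilon$, suitable matrices exist for infinitely many $r$. They are bounded, and any cluster point has the required properties. ∎

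## 6 Optimal overshoot

For a stable matrix $X$, the *distance to instability* is

$$\beta(X)=\min_{\operatorname{Re}z\ge0}\sigma_{\min}(zI-X).$$

We write $\kappa(X)$ for the infimum of the condition numbers of matrices diagonalizing $X$, with $\kappa(X)=\infty$ if there are none.

**Theorem 6.1 (Optimal overshoot)** *Let $\mathcal F$ be the complex Gaussian family, and suppose $m/n\to\infty$ and $k=n^2/m\to\infty$. Let $f(X)$ be any one of*

$$\operatorname{peak}X,\qquad K(X),\qquad\kappa(X),\qquad\|X\|/\beta(X).$$

*Then*

$$\frac{\log\inf\{f(X):X\in\mathcal F\text{ stable}\}}{k\log k}\longrightarrow\frac14\quad\text{in probability}.$$

**Proof** The resolvent is the Laplace transform of $e^{tX}$, so $K(X)\le\operatorname{peak}X\le\kappa(X)$. Treating $\operatorname{Re}z\le2\|X\|$ and $\operatorname{Re}z\ge2\|X\|$ separately gives $K(X)\le2\|X\|/\beta(X)$. For the lower bound it therefore suffices to consider $K$, which is invariant under positive scaling. By Lemma 2.2 (Stable spectra), Corollary 3.7 applies with $\theta=Ck^{-1/4}$ to every stable member of $\mathcal S$. Since $\epsilon$ is arbitrary, the lower bound follows.

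For the upper bound, take $X$ from Theorem 5.2 with $\gamma=\delta k^{-1/2}$ and $\omega>0$. Put $\lambda_j=-\gamma+\mathrm i\omega\mu_j$. Then $X=\sum\lambda_jQ_j$, where the spectral projections are

$$Q_j=\prod_{i\ne j}\frac{X-\lambda_iI}{\lambda_j-\lambda_i}.$$

Since $|\lambda_j-\lambda_i|\ge\omega|j-i|/d$, we have

$$\sum_j\|Q_j\|\le\sum_j\frac{(2\Lambda d/\omega)^{d-1}}{(j-1)!\,(d-j)!}=\frac{(4\Lambda d/\omega)^{d-1}}{(d-1)!}\le N,\qquad N=\Big(\frac{4e\Lambda}\omega\Big)^d.$$

Hence $\operatorname{peak}X\le N$ and $\|X\|/\beta(X)\le\Lambda N/\gamma$. The matrix $S=(\sum Q_j^*Q_j)^{1/2}$ satisfies $d^{-1}I\preceq S^2\preceq N^2I$ and makes every $SQ_jS^{-1}$ Hermitian. So $SXS^{-1}$ is normal, and $\kappa(X)\le\sqrt d\,N$.

Now choose $\omega=\delta k^{-1/4}$. Each of these bounds has logarithm $(\frac14(1+5\epsilon)+o(1))k\log k$, and they hold with probability at least $1-2\epsilon$. Since $\epsilon$ is arbitrary, the result follows. ∎

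These matrices do not achieve their small overshoot by being nearly marginal. They satisfy $\alpha(X)\le-(\delta/\Lambda)k^{-1/2}\|X\|$, while Lemma 2.1 shows that every member of $\mathcal F$ satisfies $\alpha(X)\ge-Ck^{-1/2}\|X\|$. For fixed $\epsilon$, their relative decay rate is thus optimal to within a constant factor.

We return finally to Jordan blocks. Let $\mathcal J$ be the *Jordan manifold* of [3], consisting of the matrices similar to a single $n\times n$ Jordan block.

**Theorem 6.2 (Constrained spectra)** *Under the assumptions of Theorem 6.1, the following hold, with $o(1)$ tending to zero in probability.*

(a) *The infimum of $\operatorname{peak}X$ over the stable members of $\mathcal F\cap\mathcal J$ is $k^{(1/2+o(1))k}$.*

(b) *Fix $a\ge0$, and put $b=\max\{\frac14,\frac12-a\}$. The infimum of $\operatorname{peak}X$ over the stable members of $\mathcal F$ whose eigenvalues all satisfy $|\operatorname{Im}\lambda|\le k^a|\operatorname{Re}\lambda|$ is $k^{(b+o(1))k}$.*

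**Proof** (a) The only eigenvalue of a matrix $X\in\mathcal S\cap\mathcal J$ is $n^{-1}\operatorname{tr}X$. By Lemma 2.1(b), the lower bound follows from Corollary 3.7 with $\theta=Ck^{-1/2}$.

For the upper bound, apply Theorem 5.2 with $\gamma=\delta k^{-1/2}$ and $\omega=0$. Then $(X+\gamma I)^d=0$, so

$$\|e^{tX}\|\le e^{-\gamma t}\sum_{j<d}\frac{(2\Lambda t)^j}{j!}\le\Big(\frac{2\Lambda}\gamma\Big)^d.$$

The overshoot is continuous at stable matrices, so it remains to approximate $X$ by members of $\mathcal F\cap\mathcal J$.

The set $\mathcal N$ of matrices with only one eigenvalue is defined by $n-1$ polynomial equations. Every irreducible component of $\mathcal F\cap\mathcal N$ therefore has dimension at least $m-n+1$. On the other hand, $\mathcal N\setminus\mathcal J$ is a finite union of manifolds of codimension at least $n$ [1]. By transversality it almost surely meets $\mathcal F$ in dimension at most $m-n$. Hence $\mathcal F\cap\mathcal J$ is dense in $\mathcal F\cap\mathcal N$.

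(b) The constraint gives $|\lambda|\le(1+k^a)|\operatorname{Re}\lambda|$. The two inequalities of Lemma 2.2 then allow $\theta=Ck^{-b}$ in Corollary 3.7, which proves the lower bound. For the upper bound, repeat the construction in the proof of Theorem 6.1 with $\omega=\frac12\delta k^{-b}$. The constraint holds because $2\omega\le k^a\gamma$. ∎

**Theorem 6.3 (Discrete time)** *Under the assumptions of Theorem 6.1, with the Ginibre normalization, suppose $0<r=r(n)\to0$. Then*

$$\inf_{X\in\mathcal F}\ \sup_{t=0,1,2,\dots}\frac{\|X^t\|}{r^t}=r^{-(1+o(1))k},$$

*with $o(1)$ tending to zero in probability.*

**Proof** Rescaling a member of $\mathcal F$ into $\mathcal S$ does not increase the supremum. For $X\in\mathcal S$, apply Lemma 3.6 to $Z=X/r$, and then Theorem 3.3 with $\theta=r$ and $B=17$. This gives the lower bound. Theorem 5.2 with $\gamma=\omega=0$ gives a matrix with $X^d=0$, for which the supremum is at most $(\Lambda/r)^d$. ∎

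The lower bounds in this section need only $n\le m=o(n^2)$, but we have not determined the sharp constants when $m/n$ or $n^2/m$ stays bounded. Our construction also depends on complex parameters, since Brownian motion on a real submanifold generally has a drift. Whether real Gaussian families with real parameters obey the same laws remains open.
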